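\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ts}{\mathrm{ts}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{Limits of the Stochastic Advantage for Summaries in\\ Simulation-Based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary $S$ of data $Y$ can be priced by its information rate $I(Y;S)$ and scored by the KL error of the posterior it induces. Bansal, Sharma Poudel and Scott proved that, under common support, stochastic summaries strictly beat all time-shared deterministic ones at equal rate. We determine how far this separation can be strengthened. First, randomization never saves more than a universal constant factor in rate, in any Bayesian experiment and at any tolerance. This does not follow from channel simulation, which can cost order $\sqrt R$ for a channel of small rate $R$. We show instead that every channel is dominated, for all parameters at once, by a randomly chosen quantizer of entropy $O(R)$. Second, if the best summary of rate $R$ retains $F$ nats about the parameter, then the largest possible advantage in posterior error is $\frac FR\{\log(1+R-F)+O(1)\}$, uniformly in $0<F<R$. The worst case at a large budget $R$ is therefore $\log R-\log\log R+O(1)$ nats. The matching examples are finite experiments with common support, built from symmetric channels at many scales.
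\end{abstract}

\section{Introduction}

In simulation-based inference, the posterior estimator usually receives a summary $S$ in place of the data $Y$. \citet{bansal} charge a summary its rate $I(Y;S)$ and measure its distortion by the expected KL divergence between the full posterior and the summary posterior. The resulting tradeoff is the information-bottleneck frontier \citep{tishby}. Their main result (Theorem~4.3) compares it with the frontier of deterministic quantizers and their revealed mixtures. If the sampling laws are mutually absolutely continuous, the stochastic frontier is strictly better at every interior rate.

That theorem fixes the sign of the gap and leaves its possible size open. The best general upper bound comes from channel simulation. By the strong functional representation lemma \citep{sfrl}, whose asymptotically optimal constant was found by \citet{li2026}, a revealed mixture can reproduce any summary of rate $R$ at rate $R+\log(1+R)+O(1)$. At small rates this allows an unbounded ratio, and a better simulation scheme would not help, because exact simulation can cost order $\sqrt R$. At large rates the logarithm is known to be necessary for reproducing a prescribed channel. A quantizer, however, only has to match the posterior error, and it may do so with an unrelated channel.

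This leaves two questions.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item At equal distortion, can randomization reduce the rate by an arbitrarily large factor?
\item At equal rate, how many nats of posterior error can randomization remove?
\end{enumerate}

The answer to the first question is no. The rate of the best time-shared quantizer, divided by an absolute constant, is a lower bound on the intrinsic rate (Theorem~\ref{thm:factor}). Entropy-constrained quantization thus determines the intrinsic rate of every experiment up to that constant. The quantizers that replace a given stochastic summary can even be chosen without knowing the parameter of interest (Theorem~\ref{thm:dominate}). A by-product is that one-bit quantizers attain the strong data-processing constant of any joint law up to a universal factor (Corollary~\ref{cor:slope}).

For the second question, the governing quantity is the part of the budget that an optimal summary spends on information unrelated to the parameter. If this part is $N$ nats, the advantage is at most $(1-N/R)\{\log(1+N)+3\}$. We construct experiments that attain this bound, up to the additive constant, for all $0<N<R$ (Theorem~\ref{thm:gap}). The upper bound is a short application of the Poisson matching lemma \citep{matching}, and our main contribution here is the construction. Maximizing over $N$ gives $\log R-\log\log R+O(1)$, which is below the $\log R$ permitted by channel simulation.

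Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:factor} and~\ref{sec:gap} answer the two questions, with full proofs in Appendices~\ref{app:found}--\ref{app:gap}. Appendix~\ref{app:related} discusses earlier work and the sources of the techniques.

\section{Rate, relevance and revealed mixtures}
\label{sec:setup}

We use the setting of \citet{bansal}. An experiment is a pair $(\theta,Y)$ on standard Borel spaces with prior $\pi$ and $I:=I(\theta;Y)<\infty$. A summary is any $S$ for which $\theta\to Y\to S$ is a Markov chain. Logarithms are natural and $h_2$ is binary entropy. Writing $\Pi_Y$ and $\Pi_S$ for the two posteriors, the distortion of $S$ is
\[
\E\,\KL(\Pi_Y\Vert\Pi_S)=I-I(\theta;S).
\]
We call $I(\theta;S)$ the \emph{relevance} of $S$.

\begin{definition}[The two frontiers]
A \emph{revealed mixture} is a summary $(Z,T)$, where $Z$ is a finite selector independent of $(\theta,Y)$ and $T=g_Z(Y)$ for countably valued maps $g_z$. Its rate is $H(T\mid Z)$ and its relevance is $I(\theta;T\mid Z)$. Let $F^\star(R)$ and $F^\ts(R)$ be the suprema of relevance at rate at most $R$, over all summaries and over revealed mixtures respectively. Put $D^\star:=I-F^\star$ and $D^\ts:=I-F^\ts$. Let $R^\star(\varepsilon)$ and $R^\ts(\varepsilon)$ be the corresponding infima of rate at distortion at most $\varepsilon$.
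\end{definition}

The function $F^\ts$ is continuous, concave and nondecreasing, vanishes at zero, and tends to $I$ \citep[Proposition~A.3]{bansal}. Consequently $R^\ts(\varepsilon)=\inf\{R:D^\ts(R)\le\varepsilon\}$ for $\varepsilon>0$, and
\begin{equation}
\label{eq:concave}
F^\ts(aR)\le aF^\ts(R)\qquad(a\ge1).
\end{equation}
When $Y$ is finite-valued we also allow continuous selectors, since $Z$ can be replaced by the partition that it selects.

\begin{definition}[Domination]
Fix the law of $(Y,S)$. A revealed mixture $(Z,T)$ \emph{dominates} $S$ if $I(\theta;T\mid Z)\ge I(\theta;S)$ for every experiment $(\theta,Y)$ with the given law of $Y$.
\end{definition}

This is the less-noisy order of \citet{korner}, restricted to one input law.

\section{Can randomization save more than a constant factor?}
\label{sec:factor}

\subsection{A converse that matches quantization}

\begin{theorem}[Constant-factor converse]
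\label{thm:factor}
There is an absolute constant $C$ such that every experiment satisfies $D^\ts(CR)\le D^\star(R)$ for all $R\ge0$. In particular,
\[
\frac{R^\ts(\varepsilon)}{C}\le R^\star(\varepsilon)\le R^\ts(\varepsilon)\quad(\varepsilon>0),
\qquad
F^\ts(R)\ge\frac{F^\star(R)}{C}\quad(R\ge0).
\]
\end{theorem}

The theorem needs no support condition, and it allows no slack in the distortion. It follows by discretization from a statement about channels alone.

\begin{theorem}[Domination at proportional cost]
\label{thm:dominate}
There is an absolute constant $C$ such that, for all finite-valued $(Y,S)$, some revealed mixture of rate at most $C\,I(Y;S)$ dominates $S$.
\end{theorem}

\begin{proof}[Proof sketch]
Write each likelihood ratio $f=dP_{Y\mid S=s}/dP_Y$ in terms of its level sets. Exact simulation gives all levels the same weight, so a fluctuation of size $u\ll1$ costs order $u$ although it carries only order $u^2$ nats. We give a level set of probability $p$ at height $u$ a weight of order $\{\sigma+\log(1+u)\}/\log(e/p)$, where $\sigma$ is the typical size of the fluctuations. The total entropy cost is then proportional to $I(Y;S)$. The main inequality shows that these weighted sets still detect every change in the law of $Y$ at least as well as $S$ does. We combine the sets into one random partition, which is possible if the sets containing any one observation have total weight at most $1/2$. To ensure this, we first split off a set of highly informative observations. That set is rare enough that we can afford to flag it and simulate $S$ exactly on it. See Appendix~\ref{app:factor}.
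\end{proof}

\subsection{Initial slopes}

The slope of $F^\star$ at zero is the strong data-processing constant $s^\star:=\sup I(\theta;S)/I(Y;S)$, taken over summaries of positive finite rate \citep{agkn}. \citet[Proposition~B.8]{bansal} show that threshold quantizers approach it in the Gaussian experiment. Up to a constant, one-bit quantizers do so in every experiment.

\begin{corollary}[One bit determines the initial slope]
\label{cor:slope}
Let $Y$ be nonconstant, and let $\beta:=\sup I(\theta;\one_A(Y))/h_2(P_Y(A))$ over measurable $A$ with $0<P_Y(A)<1$. Then $\beta\le s^\star\le C\beta$ for an absolute constant $C$.
\end{corollary}

\subsection{Remarks about Theorem~\ref{thm:factor}}
\label{sec:remarks}

\paragraph{A factor above one is necessary.}
Let $Y$ be a fair sign. Obtain $S$ and $\theta$ from it through independent binary symmetric channels with correlations $\rho$ and $\alpha$, and put $\iota(x):=\log2-h_2(\frac{1-x}2)\sim x^2/2$. Then $S$ has rate $R=\iota(\rho)$ and relevance $\iota(\alpha\rho)$. A revealed mixture can only disclose $Y$ with some probability $w$, giving rate $w\log2$ and relevance $w\,\iota(\alpha)$. Letting $\alpha\to0$ and then $\rho\to0$ shows that $C\ge2\log2$.

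\paragraph{Simulation is too expensive, and the loss matters.}
In the same example, reproducing the channel $Y\to S$ requires $w\ge\rho$, since its two output laws are at total variation distance $\rho$. The rate is then at least $\rho\log2\sim\sqrt{2R}\,\log2$. Matching the probability of guessing $\theta$ from $S$ also requires $w\ge\rho$. The analogue of Theorem~\ref{thm:factor} for zero--one loss is therefore false.

\section{How much posterior error can randomization remove?}
\label{sec:gap}

\subsection{The worst-case advantage}

For any summary, rate minus relevance equals $I(Y;S\mid\theta)$. On the optimal frontier this difference is $R-F^\star(R)$, and it determines how large the separation can be.

\begin{theorem}[Worst-case stochastic advantage]
\label{thm:gap}
There is an absolute constant $C'$ such that the following hold for every $R>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
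\item In every experiment, with $F:=F^\star(R)$, we have $F^\ts\big(R+\log(1+R-F)+3\big)\ge F$ and
\[
D^\ts(R)-D^\star(R)\le\frac FR\big\{\log(1+R-F)+3\big\}.
\]
\item For every $F\in(0,R)$, some experiment on finite spaces, with all joint probabilities positive, has $F^\star(R)=F$ and
\[
D^\ts(R)-D^\star(R)\ge\frac FR\big\{\log(1+R-F)-C'\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst case at a given budget]
\label{cor:worst}
As $R\to\infty$,
\begin{align*}
\sup\{D^\ts(R)-D^\star(R)\}&=\log R-\log\log R+O(1),\\
\sup\{R^\ts(\varepsilon):\varepsilon>0,\ R^\star(\varepsilon)\le R\}&=R+\log R+O(1).
\end{align*}
The suprema may range over all experiments, or only over finite experiments with common support.
\end{corollary}

\begin{proof}[Proof sketch for Theorem~\ref{thm:gap}(ii)]
If $Y$ is uniform, its law given a deterministic summary is uniform on a cell, so its log-density is constant. We build an experiment in which, for every nearly optimal summary, this log-density should instead spread over an interval of length of order $N=R-F$. Flattening it costs $\log N$. The building block is a $q$-ary symmetric channel with noise level near $\delta$. Its good conditional laws mix a spike with a diffuse part, and the two log-densities differ by order $\log q$. We take a product of such channels in which $\log q$ runs through all dyadic scales up to order $N$. A tensorization inequality bounds the performance of every cell by an integral of characteristic functions, and each scale suppresses one octave of frequencies. The total entropy is $O(N/\delta)$, which fits the budget when $\delta$ has order $N/R$. See Appendix~\ref{app:gap}.
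\end{proof}

\subsection{Remarks about Theorem~\ref{thm:gap}}

\paragraph{Where the double logarithm comes from.}
A large saving in rate requires $N$ to be large. Turning each saved nat into nearly one nat of posterior accuracy requires $N/R$ to be small. The two demands balance at $N\asymp R/\log R$.

\paragraph{Why many scales are used.}
With $n$ identical factors the log-density spreads over a range of order $\sqrt n$, which is the source of the $\frac12\log n$ terms familiar from block coding \citep{zyw,fan}. Unequal factors let the spread grow linearly with the rate, and this doubles the coefficient.

\section{Limitations and Conclusion}

\paragraph{Limitations.}
Our constants are far from optimal. The proof of Theorem~\ref{thm:factor} gives only $C<10^{13}$, against the lower bound $2\log2$, so the theorem is a statement about orders of growth. We do not identify the additive constant in Theorem~\ref{thm:gap}. The extremal experiments are artificial, and we make no claim about the gap in a particular simulator or trained network.

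\paragraph{Conclusion.}
The strict separation of \citet{bansal} can be strengthened, in suitable experiments, to $\log R-\log\log R-O(1)$ nats of posterior error, to $\log R-O(1)$ nats of rate, and to a constant factor in rate at small budgets. Apart from the constants, none of the three can be improved in any experiment.

\clearpage
\appendix
\section*{Appendix guide}
Appendix~\ref{app:found} collects two standard tools and proves Theorem~\ref{thm:gap}(i). Appendix~\ref{app:factor} proves the results of Section~\ref{sec:factor}. Appendix~\ref{app:gap} constructs the extremal experiments and does not depend on Appendix~\ref{app:factor}. Appendix~\ref{app:related} covers related work.

\section{Foundations}
\label{app:found}

Throughout, $W_y=W(\cdot\mid y)$ is the law of $S$ given $Y=y$.

\subsection{Discretization and exact simulation}

\begin{lemma}[Reduction to finite alphabets]
\label{lem:finite}
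For every summary $S$ and every $\xi>0$, there are a finite-valued function $Y'$ of $Y$ and a finite-valued summary $S'$ generated from $Y'$ such that $I(Y';S')\le I(Y;S)$ and $I(\theta;S')\ge I(\theta;S)-\xi$.
\end{lemma}
\begin{proof}
A fine enough finite quantization of $S$ loses less than $\xi/2$ of relevance and does not increase the rate, so assume $S$ is finite-valued. Let $Y_n$ be the cell labels of refining finite partitions that generate the Borel sets. Generate $S_n$ from $Y_n$ through the kernel $P_{S\mid Y_n}$. Then $I(Y_n;S_n)=I(Y_n;S)\le I(Y;S)$. By martingale convergence, $\mathbb P(S=s\mid Y_n)\to W(s\mid Y)$ in $L^1$. Hence the law of $(\theta,S_n)$ converges to that of $(\theta,S)$ in total variation, and lower semicontinuity of mutual information completes the proof.
\end{proof}

The next lemma is a conditional form of the strong functional representation lemma. We include the argument, which follows \citet{matching}.

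\begin{lemma}[Exponential race]
\label{lem:race}
For finite-valued $(Y,S)$, there is a revealed mixture $(Z,T)$ that dominates $S$ and satisfies, for every $\theta$,
\[
H(T\mid\theta,Z)\le N+\log(1+N)+3,\qquad N:=I(Y;S\mid\theta).
\]
Taking $\theta$ constant shows that its rate is at most $2I(Y;S)+3$.
\end{lemma}
\begin{proof}
Let $Z=(E_s)$ consist of independent standard exponentials. Let $T$ minimize $E_s/W(s\mid Y)$, and call the minimum $M$. Given $(\theta,Y)$, the variables $T$ and $M$ are independent, $T\sim W_Y$, and $M$ is standard exponential. Thus $I(\theta;T\mid Z)\ge I(\theta;T)=I(\theta;S)$.

Put $v(s):=\mathbb P(S=s\mid\theta)$ and $\varrho:=W(T\mid Y)/v(T)$. Let $\Upsilon$ be the rank of $T$ when the symbols are sorted by increasing $E_s/v(s)$. Given $(\theta,Y,T,M)$, each $E_s$ with $s\ne T$ is a nonnegative constant plus a standard exponential. So $s$ precedes $T$ with probability at most $v(s)M\varrho$, and $\E[\Upsilon\mid\theta,Y,T]\le1+\varrho$. Since $\E\log\varrho=N$ and $\E[1/\varrho]\le1$,
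\[
\E\log\Upsilon\le\E\log\varrho+\E\log(1+1/\varrho)\le N+\log2=:m.
\]
The weights $k^{-1-1/m}$, $k\ge1$, sum to at most $1+m$. Bounding entropy by cross-entropy gives $H(\Upsilon)\le m+1+\log(1+m)\le N+\log(1+N)+3$. Finally, $(\theta,Z,\Upsilon)$ determines $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}(i)}
\begin{proof}
Assume $F>0$, the other case being trivial. By Lemma~\ref{lem:finite}, there are finite-valued pairs $(Y',S')$ with rate at most $R$ and relevance $F'>0$ arbitrarily close to $F$. Put $G':=\log(1+R-F')+3$. Lemma~\ref{lem:race} gives a mixture whose rate $r$ and relevance $a$ satisfy $a\ge F'$ and $r-a\le R-F'+G'$. Use it with probability $F'/a$, and use the constant quantizer otherwise. The result has relevance $F'$ and rate
\[
F'+(r-a)F'/a\le R+G'.
\]
By continuity, $F^\ts(R+G)\ge F$ for $G:=\log(1+R-F)+3$. Then \eqref{eq:concave} gives $F^\ts(R)\ge FR/(R+G)\ge F-FG/R$.
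\end{proof}

\section{Domination at proportional cost}
\label{app:factor}

\subsection{Notation}

Let $P$ be a law of full support on a finite set. Sums over $A$ range over its nonempty subsets. Define
\[
\phi(x):=x\log x-x+1,\qquad d(q,p):=p\,\phi(q/p),\qquad\Phi(u):=\phi(1+u)\quad(u\ge0).
\]
The function $d$ is nonnegative and homogeneous of degree one, and $\KL(Q\Vert P)=\sum_yd(Q(y),P(y))$. Also $\Phi'(u)=\log(1+u)$. From $\phi''(x)=1/x$ we get $\Phi(u)\le u^2/2$, with $\Phi(u)\ge u^2/4$ for $u\le1$, and
\begin{equation}
\label{eq:elementary}
\Phi(|x|)\le\phi(1+x)\le4\Phi(|x|)\quad(x\ge-1),
\qquad
d(q,p)\ge\frac{(q-p)^2}{2\max\{p,q\}}.
\end{equation}
The upper bound for $x<0$ uses $\phi(1+x)\le x^2$. Since $\Phi'(ku)\le k\Phi'(u)$ for $k\ge1$, we have $\Phi(ku)\le k^2\Phi(u)$. Convexity then gives
\begin{equation}
\label{eq:subadd}
\Phi(u_1+\dots+u_k)\le k\{\Phi(u_1)+\dots+\Phi(u_k)\}.
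\end{equation}

\subsection{Supporting lemmas for Theorem~\ref{thm:dominate}}

\begin{lemma}[Reweighted level sets]
\label{lem:levels}
Put $C_1:=43200$. Let $f\ge0$ satisfy $\E_Pf=1$, and let $r_f:=\E_P\phi(f)$. There are weights $\mu(A)\ge0$ such that, for every point $y$ and every law $Q$,
\begin{align}
\sum_{A\ni y}\mu(A)\log\frac e{P(A)}&\le C_1\{\phi(f(y))+r_f\},\label{eq:cost}\\
\sum_A\mu(A)\,d(Q(A),P(A))&\ge\phi(\E_Qf).\label{eq:detect}
\end{align}
\end{lemma}
\begin{proof}
We define the weights, bound their cost, and then prove \eqref{eq:detect} by splitting the levels into three classes. If $r_f=0$, take $\mu=0$. Otherwise set
\[
\sigma:=\min\{1,\sqrt{r_f}\},\qquad\omega(u):=\sigma+\log(1+u).
\]
Let $g$ be either $g_+:=(f-1)_+$ or $g_-:=(1-f)_+$. In both cases $\E_Pg\le1$ and $\Phi(g)\le\phi(f)$. For $0<u<\max g$, put $A_u:=\{g>u\}$ and $p(u):=P(A_u)$. Let $\mu_g$ be the image of the measure $\omega(u)\,du/\log(e/p(u))$ under $u\mapsto A_u$.

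Young's inequality gives $\sigma u\le\Phi(u)+e^\sigma-1-\sigma\le\Phi(u)+\sigma^2$. Therefore
\begin{equation}
\label{eq:costg}
\sum_{A\ni y}\mu_g(A)\log\frac e{P(A)}=\int_0^{g(y)}\omega(u)\,du=\sigma g(y)+\Phi(g(y))\le2\phi(f(y))+r_f.
\end{equation}

Now fix $Q$, put $q(u):=Q(A_u)$, and let
\[
V_g:=\sum_A\mu_g(A)\,d(Q(A),P(A))=\int\frac{\omega\,d(q,p)}{\log(e/p)}\,du.
\]
Partition $(0,\max g)$ into
\[
J_1:=\{u\ge1:\ p\ge u^{-2}\},\qquad J_2:=\{u\notin J_1:\ q\ge e^2p^{3/4}\},
\]
and the remainder $J_3$. With $x_k:=\int_{J_k}|q-p|\,du$, we have $|\E_Qg-\E_Pg|\le x_1+x_2+x_3$.

On $J_1$ we have $\log(e/p)\le1+2\log u\le4\omega$. Since $\int p\,du=\E_Pg\le1$ and $\Phi(0)=0$, Jensen's inequality and \eqref{eq:elementary} give
\[
\Phi(x_1)\le\int_{J_1}p\,\Phi(|q/p-1|)\,du\le\int_{J_1}d(q,p)\,du\le4V_g.
\]

On $J_2$ we have $|q-p|\le q$ and $d(q,p)\ge q\{\log(q/p)-1\}\ge\frac14q\log(e/p)$. The function $v(u):=\int_{J_2\cap(0,u)}q$ is at most $u$, because $q\le1$. Hence
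\[
\Phi(x_2)\le\int_{J_2}\Phi'(v(u))\,q(u)\,du\le\int_{J_2}\omega\,q\,du\le4V_g.
\]

On $J_3$ we have $\max\{p,q\}\le e^2p^{3/4}$. Combining \eqref{eq:elementary} with $\log(e/p)\le12p^{-1/12}$ gives $(q-p)^2\le24e^2p^{2/3}d(q,p)/\log(e/p)$. By the Cauchy--Schwarz inequality,
\[
x_3^2\le24e^2\,V_g\int_{J_3}\frac{p^{2/3}}{\omega}\,du.
\]
The range $u\le\sigma$ contributes at most $1$ to the last integral. If $\sigma<u<1$, then $\omega\ge u/2$, and Markov's inequality gives $p\le r_f/\Phi(u)\le4\sigma^2/u^2$. This range contributes at most $\frac32\,4^{2/3}<4$. If $u\ge1$ lies in $J_3$, then $p<u^{-2}$ and $\omega\ge\log2$, which contributes at most $3/\log2<5$. Thus $\Phi(x_3)\le x_3^2/2\le120e^2V_g$.

In total, $\sum_k\Phi(x_k)\le900V_g$. The number $|\E_Qf-1|$ is at most the sum of the six terms $x_k$ belonging to $g_+$ and $g_-$. By \eqref{eq:elementary} and \eqref{eq:subadd},
\[
\phi(\E_Qf)\le4\cdot6\cdot900\,(V_{g_+}+V_{g_-}).
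\]
So $\mu:=21600(\mu_{g_+}+\mu_{g_-})$ satisfies \eqref{eq:detect}. At each $y$, the left side of \eqref{eq:costg} vanishes for at least one of $g_+$ and $g_-$, which gives \eqref{eq:cost}.
\end{proof}

\begin{lemma}[Weights for a channel]
\label{lem:channel}
Let $Y\sim P$ and let $S$ be finite-valued. There are weights $\mu(A)\ge0$ such that
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
\item $\sum_{A\ni y}\mu(A)\log(e/P(A))\le C_1\{\KL(W_y\Vert P_S)+I(Y;S)\}$ for every $y$;
\item $\sum_A\mu(A)P(A)\log(e/P(A))\le2C_1I(Y;S)$;
\item $\sum_A\mu(A)\,\E\,d(P_{Y\mid\theta}(A),P(A))\ge I(\theta;S)$ for every $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $s$ with $P_S(s)>0$, apply Lemma~\ref{lem:levels} to $f_s:=W(s\mid\cdot)/P_S(s)$, and average the weights over $s\sim P_S$. Part (i) follows from $\sum_sP_S(s)\phi(f_s(y))=\KL(W_y\Vert P_S)$, and averaging it over $y\sim P$ gives (ii). For $Q=P_{Y\mid\theta}$ we have $\sum_sP_S(s)\phi(\E_Qf_s)=\KL(P_{S\mid\theta}\Vert P_S)$, which gives (iii).
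\end{proof}

\begin{lemma}[From weighted sets to a random partition]
\label{lem:pack}
Let $Y\sim P$, and let weights $\mu(A)\ge0$ satisfy $a(y):=\sum_{A\ni y}\mu(A)\le\frac12$ for every $y$. Then some revealed mixture satisfies, for every $\theta$,
\[
H(T\mid Z)\le2\sum_A\mu(A)P(A)\log\frac e{P(A)},
\qquad
I(\theta;T\mid Z)\ge\sum_A\mu(A)\,\E\,d(P_{Y\mid\theta}(A),P(A)).
\]
\end{lemma}
\begin{proof}
Let $Z=(\tau_A)$ be independent exponential clocks with rates $\mu(A)$. Given $Y=y$, find the earliest clock among the sets containing $y$. Output that set if its clock rings before time $-\log(1-a(y))/a(y)$, which is less than $2$. Otherwise, or if $a(y)=0$, output $\varnothing$. A set is output with probability $a(y)$, and its identity is independent of the ringing time. Hence
\[
\mathbb P(T=A\mid Y=y)=\mu(A)\one_A(y).
\]
We have $I(\theta;T\mid Z)\ge I(\theta;T)=\E\sum_td(P_{T\mid\theta}(t),P_T(t))$. Dropping the term $t=\varnothing$ and using homogeneity of $d$ proves the second inequality.

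For the first, put $\Sigma:=\sum_{A:\tau_A\le2}P(A)$, so that $\E\Sigma\le2\sum_A\mu(A)P(A)$. Given $Z$, assign probability $P(A)/(1+\Sigma)$ to each $A$ with $\tau_A\le2$, and probability $1/(1+\Sigma)$ to $\varnothing$. The cross-entropy bound gives
\[
H(T\mid Z)\le\E\log(1+\Sigma)+\sum_A\mu(A)P(A)\log\frac1{P(A)},
\]
and $\log(1+\Sigma)\le\Sigma$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dominate}}
\begin{proof}
Discard points of probability zero, and put $r:=I(Y;S)$ and $r_0:=(32C_1)^{-2}$. If $r=0$, the constant quantizer suffices. If $r>r_0$, Lemma~\ref{lem:race} gives a dominating mixture of rate at most $(2+3/r_0)r$. So assume $0<r\le r_0$. We choose an exceptional set, treat it and its complement separately, and join the two mixtures.

Put $\ell:=\log(1/r)/(8C_1)$, and let the set $B$ minimize
\[
\ell P_Y(B)+\min_\nu\sum_{y\notin B}P_Y(y)\,\KL(W_y\Vert\nu).
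\]
The empty set has value $r$, so $b:=P_Y(B)\le r/\ell\le8C_1r\le\frac12$. The inner minimum is attained at $\nu=P_{S\mid Y\notin B}$ and equals $(1-b)r'$, where $r':=I(Y;S\mid Y\notin B)$. Thus $r'\le2r$. Moreover,
\begin{equation}
\label{eq:bulk}
\KL(W_y\Vert P_{S\mid Y\notin B})\le\ell\qquad(y\notin B),
\end{equation}
since otherwise moving $y$ into $B$ would lower the objective. Because $x\log(e/x)$ increases on $(0,1]$ and $\log(e\ell)\le\ell\le\log(1/r)$,
\[
h_2(b)\le b\log\frac eb\le\frac r\ell\log\frac{e\ell}r\le16C_1r.
\]

Apply Lemma~\ref{lem:channel} to the law $P$ of $Y$ given $Y\notin B$. By part (ii), the sets with $P(A)\ge\sqrt r$ have total weight at most $4C_1\sqrt r\le\frac18$. Every other set has $\log(e/P(A))\ge\frac12\log(1/r)$. By part (i) and \eqref{eq:bulk}, those containing a given $y$ have total weight at most
\[
\frac{2C_1(\ell+2r)}{\log(1/r)}\le\frac14+4C_1r\le\frac38.
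\]
Lemma~\ref{lem:pack} therefore applies. Conditionally on $Y\notin B$, it gives a mixture of rate at most $8C_1r$ that dominates $S$. If $b>0$, Lemma~\ref{lem:race} gives a mixture that dominates $S$ conditionally on $Y\in B$, at rate at most $2I(Y;S\mid Y\in B)+3$.

Let $Z$ consist of the two selectors, drawn independently. Let $T$ consist of $X:=\one_B(Y)$ and the output of the appropriate quantizer. Since $b\,I(Y;S\mid Y\in B)\le I(Y;S\mid X)\le r$,
\[
H(T\mid Z)\le h_2(b)+8C_1r+2r+3b\le(48C_1+2)r.
\]
Conditioning on $X$ preserves the chain $\theta\to Y\to S$, so
\[
I(\theta;T\mid Z)=I(\theta;X)+I(\theta;T\mid Z,X)\ge I(\theta;X)+I(\theta;S\mid X)\ge I(\theta;S).
\]
The theorem holds with $C=2+3/r_0<10^{13}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:factor} and Corollary~\ref{cor:slope}}
\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Given a summary of rate at most $R$, apply Theorem~\ref{thm:dominate} to the pair $(Y',S')$ of Lemma~\ref{lem:finite}. Quantizers of $Y'$ are quantizers of $Y$, so letting $\xi\downarrow0$ gives $F^\ts(CR)\ge F^\star(R)$. The bound on $F^\ts(R)$ follows from \eqref{eq:concave}. If $R>R^\star(\varepsilon)$, then $D^\ts(CR)\le D^\star(R)\le\varepsilon$, so $R^\ts(\varepsilon)\le CR$. Finally $R^\star\le R^\ts$, because mixtures are summaries.
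\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
Clearly $\beta\le s^\star$. For finite-valued $(Y,S)$, use Lemma~\ref{lem:channel} together with
\[
\E\,d(P_{Y\mid\theta}(A),P(A))\le I(\theta;\one_A(Y))\le\beta h_2(P(A))\le\beta P(A)\log\frac e{P(A)}.
\]
This gives $I(\theta;S)\le2C_1\beta\,I(Y;S)$. Lemma~\ref{lem:finite} extends the bound to all summaries.
\end{proof}

\section{Experiments with the largest advantage}
\label{app:gap}

\subsection{Notation}

In this appendix all spaces are finite and $Y$ has the uniform law $U$. An experiment is then specified by its posteriors $\Pi_y$. For a law $Q$ on the observation space put $\Pi_Q:=\sum_yQ(y)\Pi_y$, so that $\pi=\Pi_U$. Fix a slope $\lambda\in(0,1)$ and define
\[
L(Q):=\lambda^{-1}\KL(\Pi_Q\Vert\pi)-\KL(Q\Vert U),\qquad L^*:=\max_QL(Q).
\]
Every summary satisfies
\begin{equation}
\label{eq:lagrange}
\lambda^{-1}I(\theta;S)-I(Y;S)=\E\,L(P_{Y\mid S}).
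\end{equation}
For a quantizer, each $P_{Y\mid S}$ is the uniform law $U_A$ on a cell $A$. To bound $L(U_A)$ we use
\[
m(t):=\sup_Q\ e^{L(Q)-L^*}\sum_\vartheta\Big|\sum_{y:Q(y)>0}\Pi_y(\vartheta)\,Q(y)^{1+\ii t}\Big|,
\]
where $\vartheta$ ranges over parameter values. Both factors are at most one. The function $m$ is below one when nearly optimal laws $Q$ cannot have a nearly constant log-density at frequency $t$.

\subsection{Supporting lemmas for Theorem~\ref{thm:gap}(ii)}

\begin{lemma}[The cost of flattening]
\label{lem:flat}
Let $\nu\ll\bar\nu$ be laws on a finite set, and let $X$ be a real function equal to $\log(\nu/\bar\nu)$ on the support of $\nu$. For $0<t_0\le1$,
\[
e^{-\KL(\nu\Vert\bar\nu)}\le\frac{22}{t_0}\int_0^{t_0}\big|\E_{\bar\nu}e^{\ii tX}\big|\,dt.
\]
\end{lemma}
\begin{proof}
Put $\kappa:=\sup_x\bar\nu(x-1\le X\le x)$. The Fej\'er kernel
\[
\frac1{t_0}\int_{-t_0}^{t_0}\Big(1-\frac{|t|}{t_0}\Big)e^{\ii tz}\,dt=\Big(\frac{\sin(t_0z/2)}{t_0z/2}\Big)^2
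\]
is nonnegative, and is at least $\frac12$ for $|z|\le1$. Taking its expectation at $z=X-x$ gives Esseen's bound $\kappa\le\frac4{t_0}\int_0^{t_0}|\E_{\bar\nu}e^{\ii tX}|\,dt$. Summing over unit intervals gives $\nu(X\le x)\le\kappa\sum_{j\ge0}e^{x-j}\le2\kappa e^x$. With $x_0:=-\log(2\kappa)$, it follows that
\[
\KL(\nu\Vert\bar\nu)=\E_\nu X\ge x_0-\int_{-\infty}^{x_0}2\kappa e^x\,dx=-\log(2e\kappa).
\]
Since $8e<22$, the lemma follows.
\end{proof}

\begin{proposition}[Cells in a product experiment]
\label{prop:tensor}
Consider a product of independent experiments, indexed by $l=1,\dots,n$, with quantities $L_l$, $L_l^*$ and $m_l$ at a common slope $\lambda$. For every nonempty subset $A$ of the product observation space and every $0<t_0\le1$,
\[
L(U_A)\le\sum_lL_l^*+\log\Big(\frac{22}{t_0}\int_0^{t_0}\prod_lm_l(t)\,dt\Big).
\]
\end{proposition}
\begin{proof}
We first write $L(U_A)$ as a sum of coordinate terms minus a divergence, and then apply Lemma~\ref{lem:flat} to that divergence.

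Draw $Y\sim U_A$ and then, independently given $Y$, draw each $\theta_l$ from its posterior $\Pi^l_{Y_l}$. All unmarked expectations in this proof refer to this joint law. Let $Q_l$ be the conditional law of $Y_l$ given $\theta_{<l}:=(\theta_1,\dots,\theta_{l-1})$. The conditional law of $\theta_l$ given $\theta_{<l}$ is then $\Pi^l_{Q_l}$, and the chain rule gives
\begin{equation}
\label{eq:chain}
\KL(\Pi_{U_A}\Vert\pi)=\sum_l\E\,\KL(\Pi^l_{Q_l}\Vert\pi_l).
\end{equation}
Let $\nu_\theta$ be the conditional law of $Y$ given all of $\theta$, and define the product law
\[
\bar\nu_\theta(y):=\prod_l\frac{Q_l(y_l)\,\Pi^l_{y_l}(\theta_l)}{\Pi^l_{Q_l}(\theta_l)}.
\]
By Bayes' rule, $\nu_\theta\ll\bar\nu_\theta$, and on the support of $\nu_\theta$ the log-ratio equals
\[
X_\theta(y):=-\log|A|-\sum_l\log Q_l(y_l).
\]
Writing $U_l$ for the uniform law of the $l$th factor, we obtain
\[
\E\,\KL(\nu_\theta\Vert\bar\nu_\theta)=-\log|A|+\sum_l\E H(Q_l)=\KL(U_A\Vert U)-\sum_l\E\,\KL(Q_l\Vert U_l).
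\]
Together with \eqref{eq:chain}, this is the identity
\begin{equation}
\label{eq:identity}
L(U_A)=\E\Big[\sum_lL_l(Q_l)-\KL(\nu_\theta\Vert\bar\nu_\theta)\Big].
\end{equation}

Because $\bar\nu_\theta$ is a product law, $|\E_{\bar\nu_\theta}e^{\ii tX_\theta}|=\prod_l\chi_l(t)$, where
\[
\chi_l(t):=\frac1{\Pi^l_{Q_l}(\theta_l)}\Big|\sum_{y:Q_l(y)>0}\Pi^l_y(\theta_l)\,Q_l(y)^{1+\ii t}\Big|.
\]
Exponentiate \eqref{eq:identity}, and apply Jensen's inequality and then Lemma~\ref{lem:flat} on the support of $\bar\nu_\theta$:
\[
e^{L(U_A)-\sum_lL_l^*}\le\frac{22}{t_0}\int_0^{t_0}\E\prod_l\big\{e^{L_l(Q_l)-L_l^*}\chi_l(t)\big\}\,dt.
\]
The $l$th factor depends only on $\theta_1,\dots,\theta_l$. Given $\theta_{<l}$, the law $Q_l$ is fixed and $\theta_l\sim\Pi^l_{Q_l}$, so the conditional expectation of this factor is at most $m_l(t)$. Integrating out $\theta_n,\dots,\theta_1$ in turn proves the claim.
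\end{proof}

\begin{lemma}[One symmetric channel]
\label{lem:block}
There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\delta\le10^{-3}$, $\lambda=1-\delta$, and $K:=\log q\ge250$. On $\mathbb Z_q$, let $\theta$ equal $Y$ with probability $1-\eta$ and be an independent uniform draw otherwise, where $\eta:=\delta/(1+2/K)$. Then
\[
0\le L^*\le4\delta,\qquad m(t)\le e^{-c\delta}\quad\text{for }1\le tK\le2.
\]
\end{lemma}
\begin{proof}
We show that a nearly optimal law puts constant mass on two log-density ranges that are order $K$ apart. Note that $\delta/2\le\eta\le\delta$. Put $M:=\Pi_Q=(1-\eta)Q+\eta U$ and
\[
J(Q):=\KL(U\Vert M)+\frac{1-\eta}\eta\KL(Q\Vert M).
\]
For every law $V$, the compensation identity reads
\[
(1-\eta)\KL(Q\Vert V)+\eta\KL(U\Vert V)=\eta J(Q)+\KL(M\Vert V).
\]
The choice $V=Q$ gives $J(Q)\le\KL(U\Vert Q)$. The choice $V=U$, with $1-\eta-\lambda=2\eta/K$, gives
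\[
L(Q)=\frac\eta\lambda\Lambda(Q),\qquad\Lambda(Q):=\frac2K\KL(Q\Vert U)-J(Q).
\]
Since $\Lambda\le2$, we have $L^*\le4\delta$. Let $Q_0$ be the equal mixture of a point mass and $U$. Then $\KL(Q_0\Vert U)\ge K/2-\log2$ and $\KL(U\Vert Q_0)\le\log2$, so
\[
\Lambda(Q_0)\ge1-\log2-\frac{2\log2}K\ge0.3.
\]
Thus $L^*\ge0$, and every $Q$ with $\Lambda(Q)\le\frac14$ contributes at most $e^{-\eta/20}$ to the supremum defining $m(t)$.

Now suppose $\Lambda(Q)>\frac14$, and put $X(y):=\log(qQ(y))$. We have $X\le K$ and $\E_QX=\KL(Q\Vert U)>K/8$. Hence
\begin{equation}
\label{eq:spike}
Q(X\ge K/16)\ge\tfrac1{16}.
\end{equation}
Let $E:=\{X\le K/32\}$, including the points where $Q$ vanishes. Then $U(E)\ge1-e^{-K/32}\ge\frac12$, and data processing gives
\[
2>J(Q)\ge\KL(U\Vert M)\ge\tfrac12\log\frac1{M(E)}-\log2.
\]
So $Q(E)\ge M(E)-\eta>e^{-4}/4-10^{-3}>0.0035$. Since $Q(X<-K/32)\le e^{-K/32}<0.0005$,
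\begin{equation}
\label{eq:diffuse}
Q(|X|\le K/32)\ge0.003.
\end{equation}
Let $X'$ be an independent copy of $X$ under $Q$, and let $1\le tK\le2$. By \eqref{eq:spike} and \eqref{eq:diffuse}, $t(X-X')$ lies in $[\frac1{32},\frac{33}{16}]\subset(0,\pi)$ with probability at least $0.003/16$. Since $|\E_Qe^{\ii tX}|^2=\E\cos t(X-X')$, it follows that $|\E_Qe^{\ii tX}|\le1-c_1$ for an absolute constant $c_1>0$. By the triangle inequality,
\[
\sum_\vartheta\Big|(1-\eta)Q(\vartheta)^{1+\ii t}+\frac\eta q\sum_yQ(y)^{1+\ii t}\Big|\le1-\eta+\eta\,|\E_Qe^{\ii tX}|\le e^{-c_1\eta},
\]
where $0^{1+\ii t}:=0$. The lemma holds with $c=\min\{1/40,c_1/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}(ii)}
\begin{proof}
Put $N:=R-F$. All implicit constants below are absolute. We first construct a finite experiment with
\begin{equation}
\label{eq:goal}
F^\star(R)>F,\qquad\frac{F^\ts(R)}{F^\star(R)}\le1-\frac{\log(1+N)-O(1)}R,
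\end{equation}
and then adjust its support and its relevance. If $N$ is below an absolute constant, the experiment $\theta=Y$ on $\lceil e^R\rceil$ points satisfies \eqref{eq:goal}. We may therefore assume that $N$ is large.

We begin with the construction. Put $\delta:=10^{-3}N/R$, $\lambda:=1-\delta$, and $K_j:=2^j\log2$. Let $k$ be the largest integer with $12K_k\le c\delta R$, so that $K_k\asymp N$. For each $j=9,\dots,k$, take
\[
n_j:=\Big\lceil\frac{2(k+1-j)}{c\delta}\Big\rceil\le\frac{3(k+1-j)}{c\delta}
\]
independent copies of the experiment of Lemma~\ref{lem:block} with $\log q=K_j$. This is allowed because $K_9>250$. Add one more independent factor, in which $Y_0$ is uniform on $\lceil e^R\rceil$ points and $\theta_0$ equals $Y_0$ with probability $\lambda$ and an erasure symbol otherwise. For this factor $L\equiv0$ and $m\le1$. Writing $L_\Sigma:=\sum_lL_l^*$, we have
\begin{equation}
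\label{eq:size}
\sum_jn_jK_j\le\frac{3K_k}{c\delta}\sum_{a\ge0}(a+1)2^{-a}=\frac{12K_k}{c\delta}\le R,
\qquad
0\le L_\Sigma\le\frac{12k^2}c=O(\log^2N).
\end{equation}

Next we exhibit a stochastic summary. In each symmetric factor put $S_l:=Y_l-V_l$, where $V_l$ is drawn independently from a maximizer of $L_l$. Each $P_{Y_l\mid S_l}$ is a translate of that maximizer, so \eqref{eq:lagrange} has the value $L_l^*$. By \eqref{eq:size}, these summaries have total rate at most $R$. Reveal $Y_0$ with the probability that brings the total rate to exactly $R$. Rates and relevances add over the factors, so
\begin{equation}
\label{eq:stoch}
F^\star(R)\ge\lambda(R+L_\Sigma)\ge R-10^{-3}N>F.
\end{equation}

We now bound all quantizers. Put $t_0:=2/K_9$. The intervals $[1/K_j,2/K_j]$ cover $[1/K_k,t_0]$, and on the $j$th of them Lemma~\ref{lem:block} gives $\prod_lm_l(t)\le e^{-2(k+1-j)}$. Hence
\[
\int_0^{t_0}\prod_lm_l(t)\,dt\le\frac1{K_k}\Big(1+\sum_{a\ge0}2^ae^{-2(a+1)}\Big)\le\frac2{K_k}.
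\]
By Proposition~\ref{prop:tensor}, every cell $A$ satisfies $L(U_A)\le L_\Sigma-G$, where
\[
G:=\log\frac{K_k}{22K_9}=\log(1+N)+O(1)
\]
is positive for large $N$. Averaging over cells and selectors in \eqref{eq:lagrange} gives $F^\ts(R)\le\lambda(R+L_\Sigma-G)$. Together with \eqref{eq:stoch},
\[
\frac{F^\ts(R)}{F^\star(R)}\le1-\frac G{R+L_\Sigma}\le1-\frac{G-GL_\Sigma/R}R.
\]
Since $GL_\Sigma/R=O(N^{-1}\log^3N)$, this proves \eqref{eq:goal}.

Finally we adjust the experiment. Replace $\theta$ by an independent uniform draw from its alphabet with probability $\xi>0$. All joint probabilities become positive. The prior and every summary posterior move by at most $\xi$ in total variation, and entropy is uniformly continuous on a finite simplex. So all relevances change by $o(1)$ as $\xi\downarrow0$, uniformly over summaries. For small $\xi$, \eqref{eq:goal} persists with its constant increased by one. Then replace $\theta$ by a new erasure symbol with probability $1-F/F^\star(R)\in(0,1)$. This preserves positivity and multiplies every relevance by the same factor. The new experiment has $F^\star(R)=F$ and the same ratio in \eqref{eq:goal}. Since $D^\ts-D^\star=F^\star-F^\ts$, the theorem follows.
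\end{proof}

\subsection{Proof of Corollary~\ref{cor:worst}}
\begin{proof}
Put $a:=\log R$ and $x:=1-F/R\in[0,1]$. For large $R$ we have $1+xR\le(1+R/a)(1+xa)$ and $\log(1+R/a)\ge a/2$. Hence
\[
(1-x)\log(1+xR)\le\log(1+R/a)-\frac{xa}2+\log(1+xa)\le\log(1+R/a)+1.
\]
Theorem~\ref{thm:gap}(i) now gives the upper bound in the first formula, and part (ii) with $x=1/a$ gives the lower bound.

For the second formula, apply part (i) at rates decreasing to $R$. This shows that $R^\star(\varepsilon)\le R$ implies $R^\ts(\varepsilon)\le R+\log(1+R)+3$. Conversely, take the experiment of part (ii) with budget $R':=R-1$ and $F=R'/2$, and put $G:=\log(1+R'/2)-C'>0$. By \eqref{eq:concave},
\[
F^\ts(R'+G)\le(1+G/R')(1-G/R')F<F.
\]
Choose $\varepsilon$ with $F^\ts(R'+G)<I-\varepsilon<F$. Then $\varepsilon>0$, $R^\star(\varepsilon)\le R$, and $R^\ts(\varepsilon)\ge R'+G=R+\log R-O(1)$.
\end{proof}

\section{Related work and connections}
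\label{app:related}

\paragraph{Stochastic and deterministic summaries.}
The frontiers and their strict separation are from \citet{bansal}. Their Corollary~B.7 gives a positive, experiment-dependent lower estimate of the gap, and their Gaussian slope calculation suggested Corollary~\ref{cor:slope}. Our building block in Lemma~\ref{lem:block} is their relabeling channel, used here as the experiment. The identity for $L$ in its proof is their Jensen--Shannon identity in this new role. The description of the frontier through \eqref{eq:lagrange}, and the use of symmetry to attain it, go back to \citet{ww}.

\paragraph{Channel simulation and one-shot compression.}
Logarithmic overheads for replacing private randomness by shared randomness appear in \citet{harsha}, \citet{bg} and \citet{sfrl}. \citet{li2026} determines the optimal asymptotic constant, and \citet{kostina} gives related bounds on quantizer entropy. \citet{hill} and \citet{flamich} characterize simulation cost up to an additive constant through the level sets of the likelihood ratio, and the latter do the same for one-shot lossy coding. Their idea of coding a sampled set according to its probability underlies the entropy bound in Lemma~\ref{lem:pack}. An additive constant gives no control of the ratio at small rates. To our knowledge, the reweighting in Lemma~\ref{lem:levels} and the resulting multiplicative bound are new.

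\paragraph{Quantizers and channel comparison.}
\citet{bhatt} show that, for a binary parameter, order $\log(1/I)$ quantization levels can be necessary to keep a fixed fraction of a small mutual information $I$. Corollary~\ref{cor:slope} has no logarithmic loss because a rare cell is charged only its entropy. The comparison of erasure and symmetric channels in Section~\ref{sec:remarks} is classical; see \citet{nair}. Theorem~\ref{thm:dominate} extends its quadratic scaling to all finite channels at a fixed input law.

\paragraph{Redundancy of block codes.}
For memoryless sources with additive distortion, logarithmic redundancy goes back to \citet{zyw}. \citet{fan} finds the exact coefficient under regularity conditions. It is at most $\frac12$ under an average distortion constraint, and can equal $1$ under an almost-sure constraint. Those converses combine a change of measure with anti-concentration, as does Lemma~\ref{lem:flat}, whose Fourier step is due to \citet{esseen}. They do not apply directly here, because a summary posterior need not be a product law and posterior distortion is then not additive over coordinates. Proposition~\ref{prop:tensor} recovers a product structure by conditioning on the parameter.

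\end{document}
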